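# Between Fast and Slow Decay: the Limit of the Exponential Penalty Steepest Descent Can Be PSPACE-Hard to Locate

Claude

*Autonomous unpublished manuscript*

Let $f(x,r)$ be the exponential penalty of a linear program $\min\{c'x: Ax\le b\}$ with nonempty bounded optimal set, and let $r(t)$ decrease to $0$. The solutions of

$$\dot u(t)=-\nabla_x f(u(t),r(t))$$

converge, and under Cominetti's Slow Decay condition their limit can be computed in polynomial time. We ask how far such an identification of the limit can be extended. We consider programs with $c=0$, rational data written in unary, $b_i\ge\beta>0$ and feasible set inside the unit ball, and we start at the origin. For $r(t)=a/\ln t$ with $a>\beta$, approximating the limit within any fixed distance smaller than $1$ is PSPACE-hard, and convergence may take a time doubly exponential in the dimension. For $a<\beta$, and for every Lipschitz, efficiently computable schedule with Fast Decay, any fixed accuracy is attainable in polynomial time.

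*Keywords:* linear programming, exponential penalty, steepest descent, solution selection, PSPACE-hardness.

*2020 Mathematics Subject Classification:* 90C05, 90C60, 37N40, 68Q17.

## 1. Introduction

This paper concerns the point selected by the evolution equation

$$(E)\qquad \dot u(t)=-\nabla_x f(u(t),r(t)),\qquad u(t_0)=u_0,$$

in which the schedule $r(t)$ decreases to $0$ and

$$f(x,r)=c'x+r\sum_{i=1}^m\exp[(A_ix-b_i)/r]$$

is the exponential penalty of

$$(P)\qquad \min\{c'x: Ax\le b\}.$$

The optimal set $S$ is assumed nonempty and bounded.

Cominetti [10] proved that $u(t)$ tends to some $u_\infty\in S$ in two regimes:

$$\text{Fast Decay:}\quad \int_{t_0}^\infty r(t)e^{-\alpha/r(t)}dt<\infty\quad\text{for all }\alpha>0,$$

$$\text{Slow Decay:}\quad \int_{t_0}^\infty \frac{1}{r(t)}e^{-K/r(t)}dt=\infty\quad\text{for all }K>0.$$

In the second regime he identified $u_\infty$ as the centroid of $S$. He also noted that $r(t)=1/\ln t$ falls in neither. Baillon and Cominetti [5] later proved convergence with no condition on the rate, and more general schemes are treated in [3], [4], [11]. What remains between the two regimes is to say which solution is selected. We show that this question is computationally intractable, even on a class of programs for which both of Cominetti's regimes are tractable.

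The class, denoted $\mathcal L(\beta)$, consists of the programs with $c=0$, rational data written in unary, all $b_i\ge\beta$, and $S$ contained in the unit ball. We start at $u_0=0$. This point is already optimal, so the unpenalized steepest descent would not move at all. It also lies within distance $1$ of $u_\infty$.

Our main result (Theorem 5.1) implies that, for $r(t)=a/\ln t$ with $a>\beta$, improving this trivial estimate by any fixed amount is PSPACE-hard. The condition on $a$ is sharp up to the case of equality: if $a<\beta$, or if $r$ has Fast Decay and is Lipschitz and efficiently computable, every fixed accuracy is attainable in polynomial time (Theorem 3.2). For instance, on $\mathcal L(1/2)$ the only hard schedule in the family $(\ln t)^{-p}$, $p>0$, is the one left out in [10]. We also obtain an unconditional separation. As $a$ crosses $\beta$, the worst-case time needed by $u(t)$ to settle near its limit jumps from polynomial to at least doubly exponential.

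The closest lower bounds that we know concern discrete algorithms. Fearnley and Savani [14] proved that finding the solution selected by Dantzig's simplex rule is PSPACE-complete, and Disser and Mosis [13] transferred such results to Wolfe's method. Chatziafratis, Roughgarden and Wang [9] encoded polynomial-space computations in online gradient descent. Equation $(E)$ has no pivoting decisions or data stream, and the distance between two of its solutions never increases. On the analytic side, Abernethy, Schapire and Syed [1] showed that minimizers of an exponential loss can approach their limit very slowly. That limit is a lexicographic optimum, as in the tractable case of Slow Decay.

The idea of the construction is as follows. When $r(t)=a/\ln t$, a constraint with slack $s$ exerts a force of order $t^{-s/a}$, which is integrable exactly when $s>a$. From constraints with slack below $a$ we build a controller which reads $r(t)$ and evaluates a circuit. The controller switches other constraints on and off by moving their slacks across the value $a$. The remaining variables then undergo exponentially many orthogonal projections, and these evaluate a quantified Boolean formula.

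Three known devices enter the construction. They are Barrington's permutation programs [6], used for polynomial space as in Cai and Furst [8]; the rotation of a vector by many small projections, used for example by Hundal [15]; and the iterated tent map, as in Telgarsky [17].

Section 2 fixes the setting. Section 3 contains the estimates on $(E)$ and the polynomial upper bound. Section 4 encodes a formula in a product of projections, and section 5 proves the lower bounds.

## 2. Preliminaries

A *schedule* is a nonincreasing $\mathcal C^1$ function $r:[t_0,\infty)\to(0,\infty)$ which tends to $0$, with $t_0$ rational. It is fixed and is not part of the input. We call it *efficiently computable* if, for rational $t$, the value $r(t)$ can be found within $2^{-k}$ in time polynomial in $t$, $k$ and the bit length of $t$.

The matrix $A$ is $m\times n$, and has rank $n$ because $S$ is nonempty and bounded. Norms are Euclidean. We write $g_i(x)=A_ix-b_i$ and call $-g_i(x)$ the *slack* of row $i$. We use the following known facts.

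**(F1)** For every schedule, $(E)$ has a unique solution on $[t_0,\infty)$ [10, Thm. 3.1], and this solution converges to a point $u_\infty\in S$ [5].

**(F2)** The function $f(\cdot,r)$ has a unique minimizer $x(r)$, which is smooth in $r$. As $r\to0$ it tends to the *centroid* $x^*$, the point of $S$ whose increasingly ordered vector of slacks is lexicographically largest [12]. Under Slow Decay, $u_\infty=x^*$ [10, Thm. 3.3].

**(F3)** For every positive diagonal matrix $\Omega$ we have $\|\Omega A(A'\Omega A)^{-1}\|\le\chi(A)$, where $\chi(A)$ is the largest norm of the inverse of a nonsingular $n\times n$ submatrix of $A$. This holds because weighted least squares solutions are convex combinations of basic solutions [7].

**(F4)** Deciding the truth of a quantified Boolean formula is PSPACE-complete. A polynomial-time algorithm can be converted in polynomial time into a Boolean circuit for inputs of a given length. See [2] for both.

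For rational data, (F2) shows that the Slow Decay limit is computable exactly in polynomial time, by the usual procedure for the nucleolus [16]. Starting from $S$, one maximizes the least of the slacks which are not constant on the current polytope, and passes to the set of maximizers. The dimension drops in each round. By duality, each optimal value is a linear combination of the $b_i$ and the earlier values with coefficients of polynomial bit length, so all numbers keep polynomial bit length.

For a rational $\beta>0$, let $\mathcal L(\beta)$ be the class of rational programs such that

$$c=0,\qquad b_i\ge\beta\ \text{ for all } i,\qquad S=\{x:Ax\le b\}\subset\{x:\|x\|\le1\}.$$

The *size* $|P|$ is the largest of $m$, $n$ and the absolute values of the numerators and denominators in $A$ and $b$. Note that $m\ge2$. From now on $(P)\in\mathcal L(\beta)$ and $u_0=0$.

Our lower bound applies to the schedules for which there are constants $\kappa,K,L>0$ with

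$$\text{Intermediate Decay:}\quad |\dot r(t)|\le Le^{-\kappa/r(t)}\ \text{ for all } t,\qquad \int_{t_0}^\infty e^{-K/r(t)}dt<\infty .$$

The schedule $a/\ln t$ on $[3,\infty)$ satisfies this with $\kappa=L=a$ and $K=2a$.

Our upper bound is stated in terms of $\lim r(t)\ln t$. Under Fast Decay this limit is $0$, since by monotonicity $(t-t_0)r(t)e^{-\alpha/r(t)}$ is bounded for every $\alpha>0$.

## 3. The steepest descent method

Along the solution of $(E)$ put

$$\lambda_i=e^{g_i(u)/r},\qquad \Lambda=\sum_i\lambda_i,\qquad X=\sum_i\lambda_i\ln\lambda_i .$$

Then $\dot u=-A'\lambda$ and $f(u,r)=r\Lambda$. Differentiation gives

$$r\dot\Lambda=-\|\dot u\|^2+|\dot r|X, \tag{3.1}$$

and convexity gives, for every fixed $p\in\mathbb R^n$,

$$\tfrac12\tfrac{d}{dt}\|u-p\|^2\le f(p,r)-f(u,r). \tag{3.2}$$

**Lemma 3.1.** *Let $D=1+r(t_0)(\ln m)/\beta$. Then $\|u(t)\|\le D$ and $\|x(r(t))\|\le D$ for all $t$. If $|\dot r|\le L$, then also $\Lambda(t)\le m+LD^2/r(t)^2$.*

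**Proof.** Let $r\le r(t_0)$. If $f(x,r)\le f(0,r)$, then $f(x,r)\le mr$, so $A_ix\le b_i+r\ln m\le Db_i$ for all $i$. Hence $x/D\in S$ and $\|x\|\le D$. This applies to $x(r)$. By (3.2) with $p=0$, it also shows that $\|u\|$ decreases whenever it exceeds $D$.

Next, $X\ge\Lambda-m$ and

$$D\|\dot u\|\ge-\langle\dot u,u\rangle=\sum_i\lambda_i(b_i+r\ln\lambda_i)\ge rX .$$

Thus $\Lambda>m+LD^2/r^2$ implies $\|\dot u\|^2>LX$, and then $\dot\Lambda<0$ by (3.1). The claimed bound holds at $t_0$ and is nondecreasing in $t$, so it holds for all $t$. □

**Theorem 3.2.** *Suppose that $\dot r$ is bounded and that $r(t)\ln t\to a<\beta$. Fix $\varepsilon\in(0,1)$. There is a constant $C$ such that, for every $(P)\in\mathcal L(\beta)$,*

$$\|u(t)-u_\infty\|\le\varepsilon\quad\text{for all } t\ge m^C .$$

*If $r$ is also efficiently computable, a point within $\varepsilon$ of $u_\infty$ can be computed in time polynomial in $|P|$.*

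**Proof.** Constants in this proof depend only on the schedule, $\beta$ and $\varepsilon$. Let $|\dot r|\le L$ and $\theta=\varepsilon/8$. Choose $\eta>0$ with $3\eta\le\theta(\beta-a)$, and with $\eta<a$ if $a>0$. Then

$$I:=\int_{t_0}^\infty re^{-(a+\eta)/r}dt<\infty .$$

Let $\rho=1/(C_0\lceil\log_2m\rceil)$, where $C_0$ is a large integer. Every time $t$ with $r(t)\ge\rho$ satisfies $t-t_0\le Ie^{(a+\eta)/\rho}/\rho$, and hence $t<m^C$ for a suitable $C$.

Take any $T$ such that $\bar r:=r(T)\in[\rho,3\rho]$. We have $\bar r\le3/C_0$ and $\ln m\le3/(C_0\bar r)$. Therefore, for any prescribed constant $C'$, a large enough $C_0$ ensures that

$$C'mD^2/\bar r^2\le e^{\eta/(2\bar r)}. \tag{3.3}$$

Step 1: *$g_i(u(T))\le\eta-a$ for all $i$.*

It suffices to show that $\Lambda(T)\le e^{(\eta-a)/\bar r}$. For $a=0$ this follows from Lemma 3.1 and (3.3).

Let $a>0$. By (3.2) with $p=0$, we have $\int_{t_0}^T r\Lambda\,dt\le mI$. For large $C_0$ the time $T$ is large, so that $T-t_0\ge e^{(a-\eta/2)/\bar r}$. Using (3.3), we find $t'\le T$ with

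$$\Lambda(t')\le\frac{mI}{\bar r(T-t_0)}\le e^{(\eta-a)/\bar r}<1 .$$

While $\Lambda\le1$ we have $X\le0$. By (3.1), $\Lambda$ is therefore nonincreasing after $t'$.

Step 2: *$\|u(t)-u(T)\|\le\varepsilon/2$ for all $t\ge T$.*

The point $p=(1-\theta)u(T)$ satisfies

$$g_i(p)\le(1-\theta)(\eta-a)-\theta\beta\le-a-2\eta .$$

In particular $p\in S$, so $\|u(T)-p\|\le\theta/(1-\theta)\le\varepsilon/7$. For $t\ge T$, (3.2) and (3.3) give

$$\|u(t)-p\|^2\le(\varepsilon/7)^2+2mIe^{-\eta/\bar r}\le2(\varepsilon/7)^2 .$$

This proves Step 2, and with it the first assertion.

Step 3: *Computation of $u(T)$.*

Since $r$ is Lipschitz, a suitable rational $T$ can be found by bisection. By Lemma 3.1, all $\lambda_i$ are bounded on $[t_0,T]$ by an integer $\Lambda^*$ which is polynomial in $m$. On this interval we thus have $\dot u=-F(u,r(t))$, where

$$F(x,r)=\sum_i\min\{e^{g_i(x)/r},\Lambda^*\}A_i' .$$

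The field $F$ is monotone in $x$. For $r\ge\rho/2$ it is bounded and Lipschitz in $(x,r)$, with constants polynomial in $|P|$.

Let $v$ be the Euler polygon with step $h$, the field being evaluated within $h$. Then $\|\dot v+F(v,r(t))\|\le|P|^{C''}h$ almost everywhere, for a constant $C''$. Monotonicity yields $\|v(T)-u(T)\|\le(T-t_0)|P|^{C''}h$. Polynomially many steps make this at most $\varepsilon/2$. □

For the lower bound we need to know that $u(t)$ almost minimizes $f(\cdot,r(t))$, with a nearly optimal exponent in the error.

**Lemma 3.3.** *Assume Intermediate Decay and let $0<\kappa'<\kappa$. There is a constant $C$, depending only on the schedule, $\beta$ and $\kappa'$, such that*

$$G(t):=f(u(t),r(t))-f(x(r(t)),r(t))\le\exp\big(|P|^C-\kappa'/r(t)\big)$$

*whenever $r(t)\le r(t_0)/2$.*

**Proof.** Put $\bar\lambda_i=e^{g_i(x(r))/r}$, so that $A'\bar\lambda=0$. From the identity $r\,\partial_rf=f-\langle\nabla_xf,x\rangle+\sum_ib_ie^{g_i/r}$ we obtain

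$$\dot G=-\|\dot u\|^2+\frac{\dot r}{r}\Big[G+\langle\dot u,u\rangle+b'(\lambda-\bar\lambda)\Big].$$

By the mean value theorem, $\lambda-\bar\lambda=\Omega A(u-x(r))$ with $\Omega$ positive and diagonal. Since $A'(\lambda-\bar\lambda)=-\dot u$, (F3) gives $\|\lambda-\bar\lambda\|\le\chi(A)\|\dot u\|$. Convexity gives $0\le G\le2D\|\dot u\|$.

The bracket is therefore at most $C_*\|\dot u\|$ in absolute value, where $C_*=3D+\|b\|\chi(A)$. By Cramer's rule, $\ln C_*$ is polynomially bounded in $|P|$. It follows that

$$\dot G\le-\frac{G^2}{8D^2}+\frac12\Big(\frac{C_*\dot r}{r}\Big)^2. \tag{3.4}$$

Fix $\theta\in(1,2)$ with $\kappa/\theta>\kappa'$. Given $t$, write $\bar r=r(t)$ and choose $t'<t$ with $r(t')=\theta\bar r$. On $[t',t]$ we have $|\dot r|\le v:=Le^{-\kappa/(\theta\bar r)}$, so $t-t'\ge(\theta-1)\bar r/v$. The function

$$s\mapsto 2DC_*v/\bar r+8D^2/(s-t')$$

is a supersolution of (3.4) on $(t',t]$, and it tends to $+\infty$ at $t'$. Hence

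$$G(t)\le\Big(2DC_*+\frac{8D^2}{\theta-1}\Big)\frac{v}{\bar r}.$$

Finally, $v/\bar r$ is at most a constant times $e^{-\kappa'/\bar r}$. □

## 4. Formulas and projections

Let $\Phi$ be a quantified Boolean formula of length $|\Phi|$. Put $\sigma=1$ if $\Phi$ is true and $\sigma=-1$ otherwise. For $v\ne0$ let $R_v$ be the reflection in $v^\perp$, and let $R_0$ be the identity.

The first lemma is a form of the results of Barrington [6] and Cai and Furst [8]. We include its short proof.

**Lemma 4.1.** *There are vectors $v_1,\dots,v_W\in\mathbb R^5$, each of the form $0$, $e_1$ or $e_i-e_j$, such that*

$$R_{v_W}\cdots R_{v_1}e_1=\sigma e_1 .$$

*Here $W=2^{O(|\Phi|)}$, and both $W$ and $v_l$ are computable in polynomial time from $\Phi$ and the binary expansion of $l$.*

**Proof.** We may assume that $\Phi=\exists x_1\forall x_2\cdots\forall x_q\,\psi$ with alternating quantifiers. Its value is then that of a complete binary tree of NAND gates of depth $q$, whose leaves carry the values of $\psi$.

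The commutator of $(123)$ and $(345)$ is a 3-cycle, and all 3-cycles on five letters are conjugate. So for each 3-cycle $\pi$ we can fix 3-cycles $\pi_1,\pi_2$ with $\pi\pi_1\pi_2\pi_1^{-1}\pi_2^{-1}=\mathrm{id}$.

To a node $x$ and a 3-cycle $\pi$ we attach a word $w(x,\pi)$ whose product is $\pi$ if $x$ is true and $\mathrm{id}$ otherwise. For a leaf this is a single letter. For a node with children $x',x''$, take

$$w(x',\pi_1)\,w(x'',\pi_2)\,w(x',\pi_1^{-1})\,w(x'',\pi_2^{-1})$$

and multiply its first letter on the left by $\pi$. The word for the root and $\pi=(123)$ has $4^q$ letters. Any one of them is found by following the base 4 digits of its position down the tree.

Let $Y$ be the permutation matrix of the product of this word. Then $Y^{-1}R_{e_1}Ye_1=\sigma e_1$. Each letter is a product of four factors which are transpositions or identities, and the matrix of $(ij)$ is $R_{e_i-e_j}$. This gives the lemma with $W=8\cdot4^q+1$. □

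We now replace the reflections by projections onto subspaces. The subspaces are all cut out by equations from one short list with small coefficients.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1)$. From $\Phi$ one can compute in polynomial time*

- *integers $d\ge5$ and $k\ge1$, and a rational $\delta\in(0,\varepsilon/8]$,*
- *rational affine functions $h_j:\mathbb R^d\to\mathbb R$, $j\in J$,*
- *a list of rational linear inequalities on $\mathbb R^d$, called walls,*
- *a Boolean circuit which maps each $\ell\in\{0,\dots,2^k-1\}$ to a set $J_\ell\subset J$,*

*such that $d$, $k$, $1/\delta$ and all numerators and denominators in the $h_j$ and the walls are polynomially bounded in $|\Phi|$, and the following hold.*

(a) *Each $\nabla h_j$ is an integer vector of norm at most $\sqrt d$, and $|h_j(0)|\le1$.*

(b) *Let $V_\ell=\{z:h_j(z)=0\text{ for } j\in J_\ell\}$. Then $V_0$ is a single point $p_0$ with $1-\varepsilon/2\le\|p_0\|\le1$, and $V_\ell$ is a linear subspace for $\ell\ge1$.*

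(c) *Let $p_\ell$ be the orthogonal projection of $p_{\ell-1}$ onto $V_\ell$. Then $\|p_\ell-p_{\ell-1}\|\le\delta$ for $\ell\ge1$, and $\|p_{2^k-1}-\sigma p_0\|\le\delta$.*

(d) *Every point which satisfies the walls has norm at most $1-\varepsilon/4$. Every wall has slack at least $1$ at the origin and at all points within $2\delta$ of some $p_\ell$.*

**Proof.** Let $N=2^s$ and $\delta=s^{-2}$. We choose the integer $s=O(|\Phi|)$ larger than a constant depending on $\varepsilon$, and such that $44W/N\le\delta^2$.

Step 1: *Reflections from projections.*

Regard $\mathbb R^5$ as $e_6^\perp\subset\mathbb R^6$. For a nonzero vector $v$ of Lemma 4.1, project successively onto the hyperplanes with normals

$$\nu_j=je_6+(N-|j|)v,\qquad j=-N,\dots,N .$$

These normals turn through a total angle $\pi$ in the plane spanned by $v$ and $e_6$. Two consecutive ones have nonnegative inner product and span a parallelogram of area $N\|v\|\le\sqrt2N$. Also $\|\nu_j\|^2\ge N^2/2$. Hence their angle $\theta_j$ satisfies

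$$1-\cos\theta_j\le\sin^2\theta_j\le8/N^2 .$$

The product of the projections fixes $v^\perp\cap\mathbb R^5$ and sends $v$ to $-(\prod_j\cos\theta_j)v$. It therefore maps $\mathbb R^5$ into itself, and differs there from $R_v$ by at most $16/N$ in norm. For $v=0$ we take all $\nu_j=e_6$.

Doing this for $v_1,\dots,v_W$ gives a list of $W(2N+1)$ normals, with integer entries bounded by $N$ in absolute value. The corresponding projections send $e_1$ to within $16W/N$ of $\sigma e_1$.

Step 2: *Small coefficients.*

A point of $\mathbb R^d$, where $d=24s+12$, consists of blocks $z^0,\dots,z^{3s}$ and $\zeta^{2s},\dots,\zeta^{3s}$ in $\mathbb R^6$. Given a normal $\nu$ from the list, use binary expansions to write its entries as

$$\nu^{(i)}=\sum_{\alpha=2s}^{3s}\epsilon_{i\alpha}2^{3s-\alpha},\qquad \epsilon_{i\alpha}\in\{0,\pm1\}.$$

Let $V(\nu)$ be the subspace defined by

$$z^\alpha=2z^{\alpha+1}\ \ (0\le\alpha<3s),\qquad \zeta_i^\alpha=\epsilon_{i\alpha}z_i^\alpha,\qquad \sum_{i,\alpha}\zeta_i^\alpha=0. \tag{4.1}$$

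Given the first two groups of equations, the last one says that $z^0\perp\nu$.

Put $c_s=(\sum_{\alpha=0}^{3s}4^{-\alpha})^{1/2}$, which increases to $2/\sqrt3$ with $s$. The map $Ux=c_s^{-1}(x,x/2,\dots,2^{-3s}x;0)$ is an isometry from $\mathbb R^6$ into $\mathbb R^d$. We have

$$V(\nu)=\{Ux+U_\nu x:\ x\perp\nu\},$$

where $U_\nu x$ has only $\zeta$ components and $\|U_\nu x\|\le N^{-2}\|x\|$.

Thus every unit vector in either of the spaces $V(\nu)$ and $U(\nu^\perp)$ lies within $N^{-2}$ of the other space. Their orthogonal projectors $\Pi$ and $\widetilde\Pi$ consequently satisfy

$$\|\Pi-\widetilde\Pi\|=\|(1-\widetilde\Pi)\Pi-\widetilde\Pi(1-\Pi)\|\le2N^{-2}. \tag{4.2}$$

Fix a rational $\omega$ with $1-\varepsilon/2<2\omega/\sqrt3<1-\varepsilon/3$. Define $V_0$ by $z^0=\omega e_1$, $z^\alpha=2z^{\alpha+1}$ and $\zeta=0$, so that $p_0=\omega c_sUe_1$. Let $V_1,V_2,\dots$ be the spaces $V(\nu)$ in the order of the list, and repeat the last one until there are $2^k$ spaces in all.

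The $h_j$ are the $O(s)$ scalar equations which can occur in (4.1) or in $V_0$. The map $\ell\mapsto J_\ell$ is computable in polynomial time, so (F4) provides the circuit. Properties (a) and (b) hold for large $s$.

By Step 1 and (4.2),

$$\|p_{2^k-1}-\sigma p_0\|\le16W/N+2W(2N+1)/N^2\le22W/N .$$

Moreover,

$$\sum_\ell\|p_\ell-p_{\ell-1}\|^2=\|p_0\|^2-\|p_{2^k-1}\|^2\le44W/N\le\delta^2 .$$

This proves (c).

Step 3: *The walls.*

Fix a rational polytope $Q\subset\mathbb R^6$ which contains the closed ball of radius $\omega$ in its interior and lies in the ball of radius $(1-\varepsilon/3)\sqrt3/2$. Scale its inequalities so that they have slack at least $2$ on the smaller ball. The walls are

$$z^0\in Q,\qquad \pm s(z_i^\alpha-2z_i^{\alpha+1})\le2,\qquad \pm s\zeta_i^\alpha\le2 .$$

They imply $|z_i^\alpha-2^{-\alpha}z_i^0|\le2/s$. Hence they bound the norm by $1-\varepsilon/3+2\sqrt d/s$, which is at most $1-\varepsilon/4$ for large $s$.

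Each $p_\ell$ satisfies $z^\alpha=2z^{\alpha+1}$ and $\|\zeta\|\le N^{-2}$. It also satisfies $\|z^0\|\le\omega$, because $\|p_\ell\|\le\|p_0\|$. Within distance $2\delta$ of $p_\ell$, every slack is therefore at least $2-O(1/s)$. This proves (d). □

The sets $J_\ell$ must be produced in order from a single real parameter. A *straight-line program* with input $\vartheta$ will mean a sequence of instructions of two kinds. An instruction takes either the absolute value of an earlier value, or an affine function of at most three distinct earlier values with all coefficients, including the constant term, in $\{0,\pm\frac12,\pm1,\pm2\}$. Put

$$\Theta_\ell=[1-(\ell+1)2^{-k},\,1-\ell2^{-k}].$$

**Lemma 4.3.** *One can compute in polynomial time a straight-line program with outputs $o_j$, $j\in J$, with the following properties for $\vartheta\in[0,1]$. All its values lie in $[-4,4]$, and $o_j\ge0$. If $j\notin J_\ell$, then $o_j\ge1$ on $\Theta_\ell$. If $j\in J_\ell$, then $o_j=0$ at the midpoint of $\Theta_\ell$.*

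**Proof.** Let $\tau_0=\vartheta$ and $\tau_{i+1}=1-|2\tau_i-1|$. For $i\le k$, the function $\tau_i$ maps $\Theta_\ell$ affinely onto a dyadic interval of length $2^{i-k}$.

On the middle half of $\Theta_\ell$, the numbers $2\tau_i-1$ with $i<k$ therefore have constant signs and absolute value at least $2^{-k-1}$. These signs form the Gray code of the interval, from which a small circuit computes $\ell$. Apply to each of these numbers, $k+1$ times, the map

$$x\mapsto\tfrac12(|2x+1|-|2x-1|)=\max\{-1,\min\{1,2x\}\}.$$

The results always lie in $[-1,1]$, and on the middle half they equal the signs.

Now evaluate the circuits on $\pm1$ values, using $-x$ for NOT and $\max\{x,y\}=\frac12(x+y+|x-y|)$ for OR. We obtain values $\tilde o_j\in[-1,1]$ which, on the middle half of $\Theta_\ell$, equal $-1$ if $j\in J_\ell$ and $1$ otherwise. Set

$$o_j=\max\{\tilde o_j,\ 2|2\tau_k-1|\}.$$

The second argument vanishes at the midpoint of $\Theta_\ell$, and is at least $1$ on the part of $\Theta_\ell$ outside its middle half. □

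## 5. The lower bound

**Theorem 5.1.** *Let $r$ have Intermediate Decay with $\kappa>\beta$, and fix $\varepsilon\in(0,1)$. From a quantified Boolean formula $\Phi$ one can compute in polynomial time a program $(P)\in\mathcal L(\beta)$, with $|P|$ polynomial in $|\Phi|$, and a nonzero rational vector with normalization $\bar e$, such that the solution of $(E)$ starting at $0$ satisfies*

$$\|u_\infty-\bar e\|\le\varepsilon\ \text{ if }\Phi\text{ is true},\qquad \|u_\infty+\bar e\|\le\varepsilon\ \text{ if }\Phi\text{ is false}.$$

**Proof.** Fix a rational $\gamma>0$ with $\beta+4\gamma<\kappa$. Increasing $K$ if necessary, assume that it is an integer and that $K\ge\kappa$. Take the objects of Lemmas 4.2 and 4.3, and let $n_0$ be the number of instructions in the straight-line program. We proceed in six steps.

Step 1: *The linear program.*

Let $H\ge|\Phi|$ be a large integer, and put

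$$n_1=H+n_0,\qquad \mu=\frac{\gamma}{30n_1},\qquad \beta_j=\beta+\frac{\gamma j}{n_1},\qquad M=\frac{\gamma d+2K}{\mu},\qquad r_1=\frac{6\mu\,2^{-H}}{\ln2}.$$

The variables are $x=(y,z)\in\mathbb R^{n_1}\times\mathbb R^d$. Each $y_j$ has a target $F_j$, which depends only on $r$ and the earlier coordinates. We set

$$F_1=\tfrac13r\ln2,\qquad F_j=2y_{j-1}\quad(2\le j\le H).$$

For $j>H$, the $F_j$ are the instructions of the straight-line program, with input $y_H$ and with constant terms multiplied by $\mu$. We write $y_{[j]}$ for the coordinate which corresponds to the output $o_j$.

There are three kinds of constraints.

*Gates.* For each $j=1,\dots,n_1$ we impose

$$\begin{array}{ll} y_1\le\beta_1,\quad -2y_1\le\beta_1 & \text{if } j=1,\\[2pt] \pm(y_j-F_j(y))\le\beta_j & \text{if } j>1\text{ and } F_j\text{ is affine},\\[2pt] y_j\le\beta_j,\quad \pm2y_l-y_j\le\beta_j & \text{if } F_j=|y_l|.\end{array}$$

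*Switches.* For each $j\in J$ we impose

$$\pm\gamma h_j(z)-My_{[j]}\le\beta+3\gamma .$$

*Walls.* We impose the walls of Lemma 4.2 on $z$, multiplied by $2K$, together with $\pm(2K/\mu)y_j\le12K$ for all $j\le n_1$.

The data are rational and do not involve $r$, and $|P|$ is polynomial in $H$. Every $b_i$ is at least $\beta$, because $2\mu\le\gamma/n_1$, $|h_j(0)|\le1$, and the walls have slack at least $2K$ at the origin.

For large $H$ we have $\mu\le1/18$, whence $2^{H+1}r_1\le1$. We also have $r_1\le r(t_0)/2$ and $6\mu\sqrt{n_1}\le\varepsilon/4$. The walls then force $\|y\|\le\varepsilon/4$ and $\|z\|\le1-\varepsilon/4$. Thus $(P)\in\mathcal L(\beta)$.

Step 2: *The choice of $H$.*

Let $C_1=8^{n_0}$ and $B=MC_1+\ln(m+1)$. We require that, for all $0<r\le r_1$,

$$C_1r\le\mu,\qquad Br\le\gamma/2,\qquad 2^{k+3}d^dBr\le\gamma\delta, \tag{5.1}$$

$$6n_1e^{-\gamma/(2n_1r)}\le r^2. \tag{5.2}$$

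We also require that

$$G(t)\le r(t)e^{-(\beta+3\gamma)/r(t)}\quad\text{whenever } r(t)\le r_1, \tag{5.3}$$

$$\Big(\sum_i\|A_i\|\Big)e^{-K/r_1}\int_{t_0}^\infty e^{-K/r(t)}dt\le\delta/8. \tag{5.4}$$

All these conditions hold for every $H$ beyond a fixed polynomial in $|\Phi|$. Indeed, $r_1\le2^{-H}$, while $1/\mu$, $M$, $n_1$ and $|P|$ are polynomial in $H$. The numbers $C_1$, $2^k$, $d^d$ and $1/\delta$ do not depend on $H$, and their logarithms are polynomial in $|\Phi|$. For (5.3) we use Lemma 3.3 with $\kappa'=\beta+4\gamma$. We fix such an $H$, polynomial in $|\Phi|$.

Step 3: *The equilibrium of the gates.*

Fix $r\le r_1$ and put $\vartheta=r/r_1$. Let $y^\circ$ be defined recursively by $y_j^\circ=F_j(y^\circ)$. Then $y_H^\circ=\mu\vartheta$, and by homogeneity

$$y^\circ_{[j]}=\mu\,o_j(\vartheta),\qquad |y_j^\circ|\le4\mu .$$

The residuals $\Delta_j(y)=y_j-F_j(y)$ define a homeomorphism of $\mathbb R^{n_1}$, since the system is triangular. Put $\rho_j=r$ if $F_j$ is an absolute value, and $\rho_j=r^2$ otherwise. We claim that

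$$|\Delta_j(y)|\le2\rho_j\ \text{ for all } j\quad\Longrightarrow\quad |y_j-y_j^\circ|\le C_1r\ \text{ and }\ |y_j|\le5\mu\ \text{ for all } j. \tag{5.5}$$

For $j\le H$ the error is at most $(2^{j+1}-2)r^2\le r$. Each later instruction turns a common error bound $\eta\ge r$ into one of at most $6\eta+2r\le8\eta$. Together with (5.1), this proves (5.5).

For such $y$, every row $i$ of gate $j$ satisfies

$$|g_i(y)+\beta_j|\le15\mu=\gamma/(2n_1). \tag{5.6}$$

Write $f(\cdot,r)=f_1(y)+f_2(y,z)$, where $f_1$ collects the gates. The contribution of gate $j$ to $\partial f_1/\partial y_j$ is $e^{-\beta_j/r}$ times

$$2^{1/3}\big(e^{\Delta_1/r}-e^{-2\Delta_1/r}\big),\qquad 2\sinh(\Delta_j/r),\qquad\text{or}\qquad e^{|y_l|/r}\big(e^{\Delta_j/r}-(1+e^{-4|y_l|/r})e^{-\Delta_j/r}\big),$$

according to its type. When $\Delta_j=\pm\rho_j$, this factor has the sign of $\Delta_j$ and absolute value at least $r$.

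Earlier gates do not involve $y_j$. On the box where all $|\Delta_l|\le\rho_l$, (5.6) and (5.2) show that the later gates contribute at most

$$6n_1e^{-\gamma/(2n_1r)}e^{-\beta_j/r}<re^{-\beta_j/r}$$

in absolute value. So $\partial f_1/\partial y_j$ has the sign of $\Delta_j$ on the faces $\Delta_j=\pm\rho_j$ of this box. By the Poincaré–Miranda theorem there is a point $\hat y$ with

$$\nabla f_1(\hat y)=0,\qquad |\Delta_j(\hat y)|\le\rho_j\ \text{ for all } j .$$

Step 4: *The trajectory operates the switches.*

Write $u(t)=(y(t),z(t))$. For $0\le\ell<2^k$, let $T_\ell$ be the first time at which $r(t)/r_1=1-\ell2^{-k}$. *Phase $\ell$* is the interval from $T_\ell$ to $T_{\ell+1}$, where $T_{2^k}=\infty$. Let $T'_\ell$ be a time at which $r(t)/r_1$ is the midpoint of $\Theta_\ell$.

Fix $t$ in phase $\ell$, let $r=r(t)$, and consider the point $(\hat y,p_\ell)$. By (5.5) and Lemma 4.2(d), every wall has slack at least $2K$ there.

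We have $\gamma|h_j(p_\ell)|\le M\mu\,o_j(\vartheta)$ for every $j\in J$. For $j\in J_\ell$ the left side is zero. For $j\notin J_\ell$ we use $o_j\ge1$ and the bound $|h_j|\le d$ on the unit ball. By (5.5), every switch therefore has slack at least $\beta+3\gamma-MC_1r$ at $(\hat y,p_\ell)$.

Since $f(u,r)\le f_1(\hat y)+f_2(\hat y,p_\ell)+G(t)$, we deduce from (5.3) that

$$\big[f_1(y)-f_1(\hat y)\big]+f_2(y,z)\le r\exp\big(B-(\beta+3\gamma)/r\big). \tag{5.7}$$

Put $\phi(v)=e^v-1-v$. As $\nabla f_1(\hat y)=0$,

$$f_1(y)-f_1(\hat y)=r\sum_{\text{gate rows}}e^{g_i(\hat y)/r}\,\phi\big((g_i(y)-g_i(\hat y))/r\big).$$

All terms on the left of (5.7) are thus nonnegative. By (5.6), $g_i(\hat y)\ge-\beta-2\gamma$ on the gate rows. By (5.1) and (5.2), each value of $\phi$ in the sum is then at most $e^{B-\gamma/r}\le r^2/3$.

Now $\phi(v)\ge v^2/3$ on $[-1,1]$, and $\phi$ is strictly monotone on each side of $0$. It follows that $|g_i(y)-g_i(\hat y)|\le r^2$ on every gate row. For the first gate and the affine gates this gives $|\Delta_j(y)-\Delta_j(\hat y)|\le r^2$. For an absolute value gate it gives $|y_j-\hat y_j|\le r^2$ and $|y_l-\hat y_l|\le r^2/2$.

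In all cases $|\Delta_j(y)|\le2\rho_j$, so (5.5) applies to $y(t)$. We draw two consequences.

(i) *In phase $\ell$, if $\|z(t)-p_\ell\|\le2\delta$, then all walls and all switches with $j\notin J_\ell$ have slack at least $2K$ at $u(t)$.*

For the walls this follows from (5.5) and Lemma 4.2(d), which also gives $\|z\|\le1$. The slack of such a switch is then at least $\beta+3\gamma+M\mu-Br-\gamma d\ge2K$.

(ii) *$\operatorname{dist}(z(T'_\ell),V_\ell)\le2^{-k-2}\delta$.*

Applying (5.7) to a single switch row gives $\gamma|h_j(z)|\le My_{[j]}+Br$. At time $T'_\ell$ and for $j\in J_\ell$ we have $o_j=0$, and therefore $|h_j(z)|\le2Br/\gamma$.

Choose a maximal independent family among the $\nabla h_j$, $j\in J_\ell$. Its Gram matrix is integral and positive definite, with trace at most $d^2$, so its least eigenvalue is at least $d^{-2(d-1)}$. Hence

$$\operatorname{dist}(z,V_\ell)\le d^d\max_{j\in J_\ell}|h_j(z)|,$$

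and (ii) follows from (5.1).

Step 5: *The trajectory performs the projections.*

The gates do not involve $z$. The two rows of switch $j$ contribute to $\dot z$ the vector

$$-2\gamma\,e^{-(\beta+3\gamma+My_{[j]})/r}\sinh(\gamma h_j(z)/r)\,\nabla h_j .$$

For $j\in J_\ell$ we have $h_j(z)=\langle\nabla h_j,z-p_\ell\rangle$. In phase $\ell$ we may thus write

$$\dot z=-\sum_{j\in J_\ell}w_j(t)\langle\nabla h_j,z-p_\ell\rangle\nabla h_j+\xi(t),\qquad w_j(t)\ge0, \tag{5.8}$$

where $\xi$ collects the walls and the other switches.

By (i), $\|\xi(t)\|\le(\sum_i\|A_i\|)e^{-2K/r(t)}$ as long as $\|z-p_\ell\|\le2\delta$. Let $E_\ell$ be the integral of this upper bound over phase $\ell$. By (5.4), $\sum_\ell E_\ell\le\delta/8$.

Decompose $z-p_\ell=z_\parallel+z_\perp$ orthogonally, with $z_\perp$ in the span of the $\nabla h_j$, $j\in J_\ell$. Then $\|z_\perp\|=\operatorname{dist}(z,V_\ell)$. The first term on the right of (5.8) lies in this span and has nonpositive inner product with $z_\perp$. Consequently each of $\|z-p_\ell\|$, $\|z_\parallel\|$ and $\|z_\perp\|$ increases at rate at most $\|\xi\|$.

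We prove by induction that, for $t\ge T'_\ell$ in phase $\ell$,

$$\|z(t)-p_\ell\|\le\eta_\ell:=(\ell+1)2^{-k-2}\delta+2(E_0+\dots+E_\ell). \tag{5.9}$$

Note that $\eta_\ell\le\delta/2$.

For $\ell=0$ we have $V_0=\{p_0\}$, so (ii) gives $\|z(T_0')-p_0\|\le2^{-k-2}\delta$. From then on, as long as this distance is at most $2\delta$, its increase within the phase is at most $E_0$. It therefore never reaches $2\delta$, and (5.9) holds.

Let $\ell\ge1$. The vector $p_{\ell-1}-p_\ell$ is orthogonal to $V_\ell$ and has norm at most $\delta$. At time $T_\ell$, the induction hypothesis thus gives

$$\|z_\parallel\|\le\eta_{\ell-1},\qquad \|z-p_\ell\|\le3\delta/2 .$$

Since $E_\ell\le\delta/8$, the distance $\|z-p_\ell\|$ cannot reach $2\delta$ during the phase, and the bound on $\xi$ holds throughout. Hence $\|z_\parallel\|\le\eta_{\ell-1}+E_\ell$ in the whole phase. By (ii), $\|z_\perp\|\le2^{-k-2}\delta+E_\ell$ after $T'_\ell$. Adding these two bounds gives (5.9).

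Step 6: *Conclusion.*

The last phase extends to $t=\infty$. By (5.9) and Lemma 4.2(c), the $z$ component of $u_\infty$ lies within $3\delta/2$ of $\sigma p_0$. Its $y$ component has norm at most $\varepsilon/4$. The vector $(0,p_0)$ is rational and computable in polynomial time, and its normalization $\bar e$ satisfies

$$\|u_\infty-\sigma\bar e\|\le\varepsilon/4+3\delta/2+\varepsilon/2\le\varepsilon .\qquad\square$$

**Corollary 5.2.** *Let $r(t)=a/\ln t$ on $[3,\infty)$ with $a>0$ rational, and fix $\varepsilon\in(0,1)$. Consider programs in $\mathcal L(\beta)$, with $u_0=0$.*

(a) *If $a<\beta$, a point within $\varepsilon$ of $u_\infty$ can be computed in time polynomial in $|P|$. Moreover $\|u(t)-u_\infty\|\le\varepsilon$ for all $t\ge m^C$, with $C$ independent of the program.*

(b) *If $a>\beta$, computing a point within $1-\varepsilon$ of $u_\infty$ is PSPACE-hard, even with the data written in unary.*

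(c) *If $a>\beta$, there is $c_0>0$ such that, for every large $n$, some program in $n$ variables with $|P|=O(n)$ satisfies $\|u(t)-u_\infty\|\ge2-\varepsilon$ at a time $t\ge\exp(c_02^n)$.*

**Proof.** Part (a) is Theorem 3.2. For (b) and (c), apply Theorem 5.1 with $\varepsilon/2$ in place of $\varepsilon$.

If $\|x-u_\infty\|\le1-\varepsilon$, then $\|x-\sigma\bar e\|<1$, so $\langle x,\bar e\rangle$ has the sign of $\sigma$. With (F4) this proves (b).

For (c), fix a false formula and let $H$ grow, as Step 2 permits. Then $n=H+O(1)$ and $|P|=O(n)$. By (5.5) and (5.9), $u(T'_0)$ lies within $\varepsilon/2$ of $\bar e$, whereas $u_\infty$ lies within $\varepsilon/2$ of $-\bar e$. Since $r(T_0')\le2^{-H}$, we have $T'_0\ge\exp(a2^H)$. □

**Remark 5.3.** Unless $\mathrm P=\mathrm{PSPACE}$, the identification of the limit in [10, Thm. 3.3] has no polynomial-time counterpart for any schedule with Intermediate Decay, since Theorem 5.1 applies with any rational $\beta<\kappa$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, there is not even a characterization which always supplies a short, efficiently checkable certificate for a point within $1/2$ of the limit.

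**Remark 5.4.** We have not treated the case $a=\beta$, or the irregular schedules between the two regimes which satisfy the hypotheses of neither theorem. Nor have we shown that the problem in Corollary 5.2(b) belongs to PSPACE. Theorem 3.2 is restricted to $\mathcal L(\beta)$, and its algorithm to unary data and fixed accuracy.
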